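# THE LARGEST ADMISSIBLE REMAINDER AND THE WAITING TIME FOR DESCENT IN THE QUASIGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

Nurminskii [1] studied the quasigradient method for functions that satisfy the subgradient inequality up to a remainder $o(|y-x|)$. The method is not monotone. His convergence proof rests on the fact that, near a nonstationary point, an improvement comes within a bounded number of steps. This raises two questions: how large may the remainder be, and how long must one wait?

Here we allow a remainder $\eta|y-x|$ and compare $\eta$ with the distance $\delta$ from the subgradients to the origin. For bounded sequences, the convergence theorem remains true if $\eta<2\delta$ at nonstationary points. For a constant step, Lipschitz constant $L\ge4\delta$ and unrestricted dimension, the longest wait for an improvement is, up to absolute factors,

$$\frac{L^2}{\delta^2}\exp\frac{\pi\eta}{\sqrt{4\delta^2-\eta^2}}.$$

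If equality $\eta=2\delta$ is allowed, convergence can fail from almost every initial point, for all sufficiently small nonincreasing steps, on a single everywhere differentiable function of four variables.

We use the language of minimization. All objective functions are locally Lipschitz on the Euclidean space $E_n$, and $\partial f$ is the Clarke subdifferential [2].

**Definition 1.** The *defect* $\eta(x)$ is the least $\eta\ge0$ such that, for every $g\in\partial f(x)$,

$$f(y)-f(x)\ge\langle g,y-x\rangle-\eta|y-x|-o(|y-x|)\qquad(y\to x).\tag{1}$$

We also put $\delta(x)=\operatorname{dist}(0,\partial f(x))$ and $X^*=\{x:\delta(x)=0\}$.

Linear remainders are familiar from the theory of $\varepsilon$-subdifferentials; see [3]. For the weakly convex functions of [1], the quasigradients are the elements of $\partial f(x)$, and $\eta(x)\equiv0$. In general, Lebourg's mean value theorem and the upper semicontinuity of $\partial f$ give $\eta(x)\le\operatorname{diam}\partial f(x)$.

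We consider the process

$$x^{s+1}=x^s-\rho_sg^s,\qquad g^s\in\partial f(x^s),\quad\rho_s>0.\tag{2}$$

**THEOREM 1.** *Suppose that $\eta(x)<2\delta(x)$ for all $x\notin X^*$, that $\rho_s\to0$, and that $\sum\rho_s=\infty$. Then every bounded sequence (2) has a limit point in $X^*$. If $f(X^*)$ has empty interior, then $f(x^s)$ converges and all limit points lie in $X^*$.*

The extensions of [1] in [4–6] concern functions with a chain rule along curves. Our condition does not imply such a rule: it holds for a nonzero linear function plus any function with a sufficiently small Lipschitz constant. Applying (1) directly along the trajectory, as in [1], would require $\eta<\delta$.

**Definition 2.** Consider all functions, in all dimensions, for which there is a unit vector $e$ such that

$$|g|\le L,\qquad\langle g,e\rangle\ge\delta,\qquad f(y)-f(x)\ge\langle g,y-x\rangle-\eta|y-x|\tag{3}$$

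for all $x,y$ and all $g\in\partial f(x)$. The *waiting time* $N(L,\delta,\eta)$ is the supremum of the integers $k$ such that, for one of these functions, some sequence (2) with a constant step satisfies $f(x^s)\ge f(x^0)$ for all $s\le k$.

The first two conditions in (3) are inequalities (10) and (9) of [1]. The step is taken constant because the assumption $\rho_{s+1}/\rho_s\to1$ of [1] makes it asymptotically constant over any bounded number of iterations.

**THEOREM 2.** *There is an absolute constant $c_0>0$ such that, for $L\ge4\delta>0$ and $0\le\eta<2\delta$,*

$$c_0\frac{L^2}{\delta^2}H\le N(L,\delta,\eta)\le12\frac{L^2}{\delta^2}H,\qquad H=\exp\frac{\pi\eta}{\sqrt{4\delta^2-\eta^2}}.$$

*The lower bound is realized by maxima of finitely many continuously differentiable functions, with a unique subgradient at each of the iterates concerned.*

For $\eta=0$ the upper estimate is essentially the perceptron argument [7]. The main point is the exponential factor and the matching lower bound. The examples belong to the class of [1], and their dimension grows with $N$.

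**THEOREM 3.** *There exist an everywhere differentiable, locally Lipschitz function $f$ on $E_4$ and constants $c,C,\bar\rho>0$ with the following properties.*

*a) $c|x|^2\le f(x)\le C|x|^2$, and $c|x|\le|g|\le C|x|$ for $g\in\partial f(x)$. In particular, $X^*=\{0\}$.*

*b) $\eta(x)\le\operatorname{diam}\partial f(x)\le2\delta(x)$ for every $x$.*

*c) If $x^0$ lies outside a fixed two-dimensional subspace and $\bar\rho\ge\rho_0\ge\rho_1\ge\dots$, then every sequence (2) satisfies $0<\inf|x^s|\le\sup|x^s|<\infty$.*

The closest earlier example is due to Daniilidis and Drusvyatskiy [8]. It uses a specially chosen selection of Clarke subgradients, one initial point and square-summable steps. Ríos-Zertuche [9] obtains nonstationary limit points for a specially constructed sequence, using a function with an interval of critical values. Differentiable functions with large Clarke subdifferentials are constructed in [10].

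We begin with the estimate that produces the constant 2.

**LEMMA 1.** *For every $g\in\partial f(x)$,*

$$\liminf_{t\downarrow0}\frac{f(x+tg)-f(x)}t\ge\delta(x)^2-\frac{\eta(x)^2}4.$$

**Proof.** Let $v$ be the shortest vector of $\partial f(x)$, so that $\langle g',v\rangle\ge|v|^2$ for all $g'\in\partial f(x)$. We go from $x$ to $x+tg$ through $y=x+t(g-v)$. The mean value theorem and upper semicontinuity give

$$f(x+tg)-f(y)\ge t\delta(x)^2-o(t).$$

Since $\langle g,g-v\rangle\ge|g-v|^2$, inequality (1) gives

$$f(y)-f(x)\ge t\big(|g-v|^2-\eta(x)|g-v|\big)-o(t)\ge-t\eta(x)^2/4-o(t).$$

Adding the two inequalities proves the lemma.

**Proof of Theorem 1.** After Lemma 1 the argument is the standard one [5, 11]. Let $\Omega$ be the set of limit points. Let $X(t)$ be the polygonal curve that passes through $x^s$ at time $\sum_{l<s}\rho_l$.

For any $t_k\to\infty$, a subsequence of the curves $X(t_k+\cdot)$ converges locally uniformly to a Lipschitz curve $y(\cdot)$ in $\Omega$. Since $\partial f$ is upper semicontinuous with compact convex values, $\dot y\in-\partial f(y)$ almost everywhere. Computing the derivative of $f(y(t))$ from the left by Lemma 1, we obtain

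$$\frac d{dt}f(y(t))\le-\delta(y(t))^2+\frac{\eta(y(t))^2}4\quad\text{for almost all }t.$$

Thus $f$ strictly decreases along such a limit curve while the curve avoids $X^*$. A limit curve starts from each point of $\Omega$. Hence a minimizer of $f$ on $\Omega$ belongs to the closed set $X^*$.

Now suppose that $f(X^*)$ has empty interior and $f(x^s)$ does not converge. Strictly between its lower and upper limits there is an interval $[A,B]$, $A<B$, disjoint from the compact set $f(X^*\cap\Omega)$. The function $f(X(t))$ crosses this interval upward infinitely often, and the durations of the crossings are bounded below. We obtain a limit curve with $f(y(0))=A$ and $f(y(t))\in[A,B]$ for small $t$, which is impossible.

Therefore $f(x^s)$ converges and $f$ is constant on $\Omega$. Strict decrease now forces $\Omega\subset X^*$. The theorem is proved.

**Proof of Theorem 2.** By rescaling we take $\delta=1$ and the step equal to 1. Put $\omega=\sqrt{1-\eta^2/4}$, so that $\log H=\pi\eta/(2\omega)$.

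We first prove the upper bound. Suppose that $f(x^k)\ge f(x^0)$ for all $k\le N$. Put

$$u_k=\sum_{s<k}(g^s-e),\qquad\text{so that}\qquad x^0=x^k+u_k+ke,\quad\langle e,u_k\rangle\ge0.$$

Passing from $x^k$ to $x^0$ through $x^k+u_k$ and using (3), we find

$$0\ge f(x^0)-f(x^k)\ge\langle g^k-e,u_k\rangle-\eta|u_k|+k.$$

Since $|g^k-e|\le L$, it follows that

$$|u_{k+1}|^2-|u_k|^2\le2\eta|u_k|-2k+L^2.$$

Define $U\ge0$ on $[0,N+1]$ by letting $U^2$ interpolate the numbers $|u_k|^2$ linearly. On $[k,k+1]$ we have $|u_k|\le U(t)+L$ and $k\ge t-1$. Hence, at noninteger $t$,

$$\tfrac12(U^2)'\le\eta U-(t-t_0),\qquad t_0=2L^2.\tag{4}$$

We may assume that $N+1>t_0$. The maximum $M$ of $U$ on $[0,t_0]$ satisfies $M^2\le4Mt_0+t_0^2$, so $U(t_0)\le5t_0$. Also $U>0$ on $(t_0,N+1)$, since after a zero (4) would make $U^2$ negative.

For $s>0$ and $U\ge0$ put

$$Z=U-\frac{\eta s}2+i\omega s,\qquad I(s,U)=\log|Z|-\frac\eta{2\omega}\arg Z,\qquad0<\arg Z<\pi.$$

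Differentiation gives

$$\frac{\partial I}{\partial U}=\frac U{|Z|^2},\qquad\frac{\partial I}{\partial s}=\frac{s-\eta U}{|Z|^2}.$$

By (4), $I(s,U(t_0+s))$ does not increase. Its limit as $s\downarrow0$ is at most $\log5t_0$. Since $I$ increases with $U$,

$$\log s-\log H\le I(s,0)\le I(s,U(t_0+s))\le\log5t_0.$$

Thus $N+1\le t_0+5t_0H\le12L^2H$.

We turn to the lower bound. For $\eta<1.98$ the factor $H$ is bounded, and a convex example suffices. Put $b=L/2$ and

$$f(\xi,y)=\xi+\max\{by,\ -by,\ by/2+b^2/8\}.$$

Starting from the origin, $y$ takes the values $0,-b/2,b/2,-b/2,\dots$. Hence $f(x^k)-f(x^0)=3b^2/8-k$ for $k\ge1$, and $N\ge\lfloor3L^2/32\rfloor\ge3L^2/64$.

Let now $1.98\le\eta<2$. We prescribe the inner products of the gradients and then interpolate a function, in the manner of [12]. Each gradient also contains a new orthogonal direction, as in [13]. The inner products come from the case of equality in (4), differentiated once. Put

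$$q(P)=P^2-\eta P+1=(P-\eta/2)^2+\omega^2,\qquad P_\pm=\eta/2\pm1/20,$$

and let $U$ now denote the solution of

$$UU''=-q(U'),\qquad U(0)=5L^2/16,\qquad U'(0)=P_+.$$

As long as $P=U'\ge P_-$, we have $P'\le-\omega^2/(U(0)+P_+t)$. So $P$ reaches $P_-$ at a finite time $T$, and

$$\log\frac{U(T)}{U(0)}=\int_{P_-}^{P_+}\frac{P\,dP}{q(P)}=\frac\eta\omega\arctan\frac1{20\omega}\ge\max\{1,\ \log H-40\}.$$

Since $P\le1.05$, this gives $\lfloor T\rfloor\ge c_0L^2H$ with an absolute $c_0>0$. It remains to construct a run without improvement up to time $T$.

On $[0,T]$ put $\gamma=\frac12(U^2)''=\eta P-1$. This function is strictly decreasing. It is convex, because $P''=q(P)(3P-\eta)/U^2>0$. Moreover,

$$\gamma(0)\le1.1,\qquad\gamma(T)\ge0.86>\tfrac34P_+^2.\tag{5}$$

Extend $\gamma$ by the constant $\gamma(T)$ for $t>T$. Pólya's criterion [14] states that an even continuous function which is convex on $[0,\infty)$ and tends to zero at infinity is positive definite. We apply it to $\gamma(|t|)-\gamma(T)$. It yields a continuous curve $V$ in a real Hilbert space and a unit vector $e_*$ such that

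$$\langle V(t),V(t')\rangle=\gamma(|t-t'|),\qquad\langle V(t),e_*\rangle=\sqrt{\gamma(T)}.$$

It costs nothing to allow arbitrary steps $\rho_j\ge1$. Put $t_j=\sum_{l<j}\rho_l$ and fix $k$ with $t_k\le T$. Take orthonormal vectors $e_0,\dots,e_k$ orthogonal to $e_*$ and to the curve $V$. Define

$$g_j=\frac1{\rho_j}\int_{t_j}^{t_{j+1}}V(t)\,dt+\frac L4e_j,\qquad y_0=0,\qquad y_{j+1}=y_j-\rho_jg_j.$$

All inner products $\langle g_j,g_l\rangle$ are positive. In the finite-dimensional space $Y$ spanned by $e_*,g_0,\dots,g_k$, consider the convex compact set

$$S=\{b:\ |b|\le\eta,\ \langle b,e_*\rangle\ge\tfrac{\sqrt3}2|b|\}.$$

Any two of its nonzero vectors form an angle of at most $60^\circ$, so $\operatorname{diam}S=\eta$.

Let $l<j\le k$. Write $t=t_j-t_l$, $u=y_l-y_j$ and $\Delta=U(t)-U(0)$, so that $P_-t\le\Delta\le P_+t$. Since $\gamma$ is strictly decreasing on $[0,T]$,

$$\langle g_j,u\rangle<\int_0^t\gamma(s)\,ds=\eta\Delta-t.\tag{6}$$

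Since all steps are at least 1,

$$|u|^2\ge2\int_0^t(t-s)\gamma(s)\,ds+\frac{L^2t}{16}=\Delta^2+2U(0)(\Delta-P_+t)+\frac{L^2t}{16}\ge\Delta^2.$$

By (5) we also have $\langle u,e_*\rangle=t\sqrt{\gamma(T)}\ge\frac{\sqrt3}2\Delta$. These two estimates imply

$$\max_{b\in S}\langle b,u\rangle\ge\eta\Delta.\tag{7}$$

Indeed, if the angle between $u$ and $e_*$ is at most $30^\circ$, take $b=\eta u/|u|$. Otherwise shrink the component of $u$ orthogonal to $e_*$ until the angle equals $30^\circ$. The resulting vector $u'$ satisfies $|u'|\ge\Delta$ and $\langle u,u'\rangle\ge|u'|^2$, and we take $b=\eta u'/|u'|$.

For $\mu>0$ put

$$\sigma(u)=\max_{b\in S}\Big(\langle b,u\rangle-\frac\mu2|b|^2\Big),\qquad\varphi_j(y)=t_j+\langle g_j,y-y_j\rangle-\sigma(y-y_j).$$

The function $\sigma$ is nonnegative and continuously differentiable, and $\nabla\sigma(u)$ is the projection of $u/\mu$ onto $S$. In particular, $\varphi_j(y_j)=t_j$ and $\nabla\varphi_j(y_j)=g_j$.

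For small $\mu$, (6) and (7) give $\varphi_j(y_l)<t_l$ for all $l<j$. For $l>j$, positivity of the inner products gives $\varphi_j(y_l)\le t_j<t_l$. Consider on $E_1\times Y$ the function

$$f(\xi,y)=\xi+\max_{0\le j\le k}\varphi_j(y).$$

At $y_j$ only $\varphi_j$ is active. Hence the sequence (2) starting from the origin is $x^j=(-t_j,y_j)$, and $f(x^j)=0$ for all $j\le k$.

Finally we check (3), with $e=(1,0)$. The gradients of $\varphi_j$ lie in $g_j-S$, a set of diameter $\eta$, so each $\varphi_j$ satisfies the last inequality in (3). That inequality passes to the maximum, whose subgradients are convex combinations of active gradients. Also

$$|\nabla\varphi_j|\le\sqrt{1.1+L^2/16}+2\le0.9L,\qquad1+(0.9L)^2\le L^2.$$

Taking unit steps and $k=\lfloor T\rfloor$ proves the theorem.

**Remark.** For $1.98\delta\le\eta<2\delta$ the lower bound thus extends to any prescribed steps $\rho_s\ge\rho$. There is a function satisfying (3) on which no improvement occurs as long as the sum of the steps is at most $c_0\rho(L/\delta)^2H$.

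For Theorem 3 we build, for each size of step, a thin barrier that the method cannot cross. Inside a barrier the iterates lock onto a fine helix, on which the gradient turns through slightly more than a right angle. All gradients that occur will be close to the half-disc

$$D=\{(X,Y):\ X^2+Y^2\le X-Y,\ \ X-Y\ge1\}.$$

It contains $(1,0)$, its diameter is $\sqrt2$, and its distance from the origin is $1/\sqrt2$.

We identify $E_2$ with $\mathbb C$ when convenient. Fix a smooth $\chi:E_1\to[0,1]$ equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. For $\nu>0$ let $\psi_\nu:E_2\to[0,1]$ be smooth, equal to 1 near the origin, equal to 0 for $|y|\ge\nu$, and such that $|y||\nabla\psi_\nu(y)|\le\nu$. A slowly varying function of $\log|y|$ will do. From now on $C$ denotes absolute constants and $C_m$ constants depending only on $m$.

**LEMMA 2.** *For every integer $m\ge1$ there exist $\theta>0$ and smooth real functions $\beta(\tau)$, $a(\tau)$ and $K(\tau,t,z)$, $z\in\mathbb C$, as follows. The function $a$ vanishes for $\tau\le1$. The function $K$ is $2\pi$-periodic in $t$ and vanishes unless $1\le\tau\le6$ and $|z|\le1/m$. Put*

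$$\Gamma=(1,0)+\theta K_t\cdot(\beta,1),\qquad y=e^{-it}z-a(\tau),$$

*and let $K_z$ be the real gradient in $z$. Then:*

*1) $\operatorname{dist}(\Gamma,D)\le2/m$ and $|K_z|\le1/(2m)$ everywhere.*

*2) For fixed $\tau\in[0,3]$, the map*

$$t^+=t-\theta\langle\Gamma,(\beta,1)\rangle,\qquad z^+=-K_z\tag{8}$$

*satisfies $|y^+|\le C_m|y|^2$.*

*3) For $\tau\in[2,3]$, the first component of $\Gamma$ is at most $-1/(5m)+C_m|y|$.*

**Proof.** Take $\theta\ge32m^2$ with $\theta\equiv3\pi/2\pmod{2\pi}$. Let $\beta$ be nondecreasing, equal to $-1$ for $\tau\le1$ and to $1+1/m$ for $\tau\ge2$, with $\sqrt{1+\beta}$ smooth. Writing $y=y_1+iy_2$, put

$$a=\sqrt{\frac{1+\beta}{\theta(1+\beta^2)}}\le\frac1{4m},\qquad\kappa=\theta(1+\beta),\qquad K=\chi(\tau/3)\,\psi_\nu(y)\Big(ay_2-\frac\kappa2y_1^2\Big).$$

Let $\lambda=\chi(\tau/3)\psi_\nu(y)\in[0,1]$. As $\nu\to0$ we have, uniformly, $|K_z|=\lambda a+O(\nu)$ and $K_t=-\lambda a^2+O(\nu)$. Consequently

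$$\Gamma=(1-\lambda)(1,0)+\lambda G(\beta)+O(\nu),\qquad G(\beta)=\frac{(1-\beta,\,-1-\beta)}{1+\beta^2}.$$

For $|\beta|\le1$ the point $G(\beta)$ lies on the arc of $D$, and $|G'(\beta)|\le1$ for $\beta\ge1$. A sufficiently small $\nu$ therefore gives 1) and the assertion about the support. For $y=0$ and $\tau\in[2,3]$ we have $\Gamma=G(1+1/m)$ exactly, which gives 3).

Let $\tau\in[0,3]$ and let $y$ be so small that $\lambda=1$. Then

$$K_t=-a^2-ay_1-\kappa y_1y_2,\qquad z^+=e^{it}(\kappa y_1-ia).$$

Since $\theta^2(1+\beta^2)a^2=\kappa$, we get $t^+=t+\theta+\zeta$, where

$$\zeta=\theta^2(1+\beta^2)(ay_1+\kappa y_1y_2),\qquad a\zeta=\kappa y_1+O(|y|^2).$$

Using $e^{-i\theta}=i$, we obtain $y^+=e^{-i\zeta}(a+i\kappa y_1)-a=O(|y|^2)$. For the remaining $y$, assertion 2) holds because $y^+$ is bounded. The lemma is proved.

We now assemble the barriers. Write $x=(p,w)\in E_2\times\mathbb C$. Let $r,\alpha$ be the polar coordinates of $p$, and express gradients with respect to $p$ in the polar frame $e_r,e_\alpha$. Put

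$$Q=r^2/2+|w|^2,\qquad r_j=1+1/j,\qquad d_j=e^{-\sqrt j},\qquad\ell_j=d_j^2.$$

Fix a large absolute constant $m_0$ and large integers $J=J_{m_0}<J_{m_0+1}<\dots$. For $J_m\le j<J_{m+1}$, the $j$th barrier uses the objects of Lemma 2 with index $m$. We denote its function $K$ by $K^j$ and put

$$R_j=\frac{\ell_j}m,\qquad\tau_j=\frac{r_j-r}{d_j},\qquad t_j=\Big\lfloor\frac\theta{\ell_j}\Big\rfloor\alpha-\frac\theta{d_j}\int_0^{\tau_j}\beta.$$

The phase $t_j$ is well defined modulo $2\pi$.

For large $J$, consecutive layers $A_j=\{0\le\tau_j\le6\}$ are separated by gaps of order $j^{-2}$. Let $\ell(r)$ and $R(r)$ equal $\ell_j,R_j$ on $A_j$ and $\ell_J,R_J$ for $r\ge r_J$. In each gap interpolate their logarithms by the same rescaled smooth monotone step function. Then

$$0\le(\log\ell)',\ (\log R)'\le C(r-1)^{-2}.\tag{9}$$

Set $F=Q+h$, where $h=0$ for $r\le1$ and

$$h=\chi(r-1)\,\chi\Big(\frac{|w|}{R(r)}\Big)\frac{|w|^2}{2\ell(r)}+\sum_{j\ge J}\ell_jK^j\Big(\tau_j,t_j,\frac w{\ell_j}\Big)\qquad(r>1).\tag{10}$$

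We have $|h|\le C\ell(r)$, and $h$ vanishes if $r\ge3$ or $|w|\ge2R(r)$. Thus $h$ is smooth off the circle $\Sigma=\{r=1,\ w=0\}$. On $\Sigma$ it is differentiable with zero gradient, because $\ell(r)/(r-1)\to0$ as $r\downarrow1$.

To a point with $r_{j+1}<r\le r_j$ we attach the index $m$ of the $j$th barrier, and for $r>r_J$ we take $m=m_0$. In the construction and in Lemma 3, $o(1)$ denotes a quantity bounded by $C_mJ_m^{-1/2}$. For each $m$, only finitely many such quantities have to be small. We choose $J_m$ accordingly.

By (9), the first term of (10) has $p$-gradient $o(1)$. Its $w$-gradient has norm at most $C/m$. In $A_j$,

$$\ell_j\nabla t_j=\theta(\beta,1)+o(1),\qquad\nabla_pF=\Gamma+o(1).\tag{11}$$

By part 1) of Lemma 2, for $r>1$ the vector $\nabla h$ therefore lies within $C/m$ of $(D-(1,0))\times\{0\}$. So $h$ is Lipschitz with an absolute constant. Since $m_0$ is large and $m\to\infty$ as $r\downarrow1$,

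$$\langle\nabla F,e_r-e_\alpha\rangle\ge r/2\quad(r>0),\qquad\partial F(x)\subset D\times\{0\}\quad(x\in\Sigma).\tag{12}$$

**LEMMA 3.** *Let $\mathcal T=\{1<r\le3,\ |w|\le R(r)\}$. Suppose that $x^0\in\mathcal T$, $r^0\ge2$ and $\ell_J/2\ge\rho_0\ge\rho_1\ge\dots$. Then the sequence (2) for $F$ remains in $\mathcal T$.*

**Proof.** Define the nondecreasing sequence $j(s)\ge J$ by $\ell_{j(s)+1}<\rho_s\le\ell_{j(s)}$. We prove by induction that

$$x^{s+1}\in\mathcal T,\qquad\tau_{j(s)}(x^{s+1})<3.\tag{13}$$

Fix $s$ and put $j=j(s)$. The induction hypothesis, together with $r^0\ge2$, gives $\tau_j(x^s)<3$. It also gives $\tau_j(x^{s_0})<0$ at the first index $s_0$ with $j(s_0)=j$.

Each step with index in $[s_0,s]$ has length at most $Cd_j^2$, and so changes $\tau_j$ by at most $Cd_j\le1/4$. Hence $r^{s+1}>1$. Note also that $\sigma=\rho_s/\ell(r^s)\le1$.

If $r^s\ge2$, the step decreases $r$, leaves $R(r)$ unchanged and multiplies $w$ by a number in $[0,1]$. If $r^s<2$, then $\nabla_wF=w/\ell+2w+K_z$. The last term is present only in the layers, where $\ell|K_z|\le R/2$. Therefore

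$$|w^{s+1}|\le\big(1-\sigma/2+2\sigma\ell(r^s)\big)R(r^s)\le(1-\sigma/4)R(r^s).$$

By (9), the step decreases $\log R$ by at most $C\sigma\ell(r^s)(r^s-1)^{-2}\le\sigma/4$. In both cases $x^{s+1}\in\mathcal T$.

Suppose that $\tau_j(x^{s+1})\ge3$. Let $k\in[s_0,s]$ be the last index with $\tau_j(x^k)<0$. The points $x^{k+1},\dots,x^s$ satisfy $0\le\tau_j<3$. The first two have $\tau_j<1$, and the last has $\tau_j>2$.

For the steps from these points, $\rho_l/\ell_j=1+o(1)$. The Hessian of $t_j$ has norm at most $C_md_j^{-3}$, so the Taylor remainder in the increment of $t_j$ is at most $C_md_j$. By (11) and the formula for $\nabla_wF$, the pair $(t_j,\ z=w/\ell_j)$ therefore changes according to (8), with an error $o(1)$. Meanwhile $\tau_j$ changes by $o(1)$.

Since $K$ and $a$ vanish for $\tau\le1$, part 2) of Lemma 2 gives

$$|y^{k+2}|\le\varepsilon,\qquad|y^{l+1}|\le C_m|y^l|^2+\varepsilon\quad(k+2\le l<s),$$

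where $\varepsilon=o(1)$. Once $4C_m\varepsilon\le1$, induction yields $|y^s|\le2\varepsilon$.

By (11) and part 3) of Lemma 2, the radial component of $\nabla F(x^s)$ is at most $-1/(5m)+o(1)<0$. Then $r^{s+1}>r^s$, which contradicts $\tau_j(x^{s+1})\ge3>\tau_j(x^s)$. This proves (13) and the lemma.

**Proof of Theorem 3.** Put $\Lambda=12/R_J$ and

$$f(x)=Q(x)+\sum_{k\in\mathbb Z}\Lambda^{2k}h(\Lambda^{-k}x).$$

The $k$th term is supported in $\{\Lambda^k\le r\le3\Lambda^k,\ |w|\le r/4\}$. These sets are disjoint and locally finite away from the origin. Also $f(\Lambda x)=\Lambda^2f(x)$, so multiplication by $\Lambda$ maps sequences (2) to sequences (2) with the same steps.

For large $J$ we have $|h|\le1/4$, and hence $Q/2\le f\le3Q/2$. Thus $f$ is differentiable at the origin as well as elsewhere, and $|\nabla f(x)|\le C|x|$. The lower bound on subgradients follows from (12) in the cone $\{|w|\le r\}$, and from $f=Q$ outside it. This proves a).

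Off the circles $\Lambda^k\Sigma$ the set $\partial f(x)$ is a single point. On these circles b) follows from (12) and the dimensions of $D$.

To prove c), let $p^0\ne0$. Choose $\bar\rho\le\ell_J/2$ so small that every step from a point of the cone has length at most $r/4$. Call a step *free* if $f=Q$ near its initial point. A free step multiplies $p$ by $1-\rho_s$ and $w$ by $1-2\rho_s$. It therefore increases none of $r$, $|w|$, $|w|/r$ and $|w|/r^2$. The cone is invariant, since a step from a point with $|w|\le r/4$ ends in the cone and all other steps are free.

If the sequence never enters the cone, all steps are free. The sequence is then bounded, and $r^s>(r^s)^2/|w^s|\ge(r^0)^2/|w^0|$.

Otherwise, after renumbering and scaling, we may assume that $x^0$ lies in the cone and $\Lambda\le r^0<\Lambda^2$. Steps from $3\Lambda^2<r\le4\Lambda^2$ are free, so $r^s\le4\Lambda^2$ for all $s$. If $r^s>3$ for all $s$, we are done.

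Let $l$ be the first index with $r^l\le3$. Immediately after the last earlier index with $r\ge\Lambda$, we have $r\ge3\Lambda/4$ and hence $|w|/r^2\le4/(3\Lambda)$. All further steps up to index $l$ are free. Therefore $|w^l|\le12/\Lambda=R_J$, and also $r^l\ge2$. Since $f=F$ near $\mathcal T$, Lemma 3 shows that $r^s>1$ for all $s\ge l$. The theorem is proved.

**Remark.** If one asks only for a single bad sequence, two variables suffice. We use local corrections along a prescribed sequence, as in [9]. Put

$$\rho_s=1/s,\qquad x^s=(1+1/s)e^{i\log s},\qquad g^s=s(x^s-x^{s+1}),$$

so that $g^s+e_\alpha(x^s)\to0$. For large $s_0$ let

$$f(x)=\frac{|x|^2}2+\sum_{s\ge s_0}\psi_{2^{-s}}(x-x^s)\,\langle g^s-x^s,\,x-x^s\rangle.$$

The supports are disjoint, $f$ is everywhere differentiable, and $\nabla f(x^s)=g^s$. On the $s$th support, the distance from $\nabla f$ to the segment $[e_r,-e_\alpha]$ tends to zero uniformly as $s\to\infty$. Hence $X^*=\{0\}$ and $\operatorname{diam}\partial f(x)\le2\delta(x)$ everywhere, while $|x^s|\to1$. Adding squares of further coordinates shows that the strict inequality in Theorem 1 cannot be made nonstrict in any dimension $n\ge2$.

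## LITERATURE CITED

1. E. A. Nurminskii, "The quasigradient method for the solving of the nonlinear programming problems," Cybernetics, 9, 145–150 (1973).
2. F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley (1983).
3. A. Jofré, D. T. Luc, and M. Théra, "ε-Subdifferential and ε-monotonicity," Nonlinear Anal., 33 (1998).
4. V. I. Norkin, "Nonlocal minimization algorithms of nondifferentiable functions," Cybernetics, 14, 704–707 (1978).
5. D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," Found. Comput. Math., 20 (2020).
6. J. Bolte, E. Pauwels, and R. Ríos-Zertuche, "Long term dynamics of the subgradient method for Lipschitz path differentiable functions," arXiv:2006.00098.
7. A. B. J. Novikoff, "On convergence proofs on perceptrons," Proc. Symp. Math. Theory of Automata, 12 (1962).
8. A. Daniilidis and D. Drusvyatskiy, "Pathological subgradient dynamics," arXiv:1910.13604.
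9. R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," arXiv:2007.11699.
10. A. Daniilidis, R. Deville, and S. Tapia-García, "All convex bodies are in the subdifferential of some everywhere differentiable locally Lipschitz function," arXiv:2405.09206.
11. M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," SIAM J. Control Optim., 44, 328–348 (2005).
12. A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," Math. Program., 161 (2017).
13. A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).
14. W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley (1971), Chap. XV.
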